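\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ex}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Square-Root Safety Stock with Normal Demand and Lost Sales:\\
A Short Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the lost-sales model of Lu, Squillante and Yao, in which the supply
for $N$ periods is fixed in advance and the demands are independent normal
variables with a common variance. Their main theorem says that a Brownian
optimization problem selects a plan that is asymptotically optimal among those
with square-root safety stock. We give a short proof that uses no weak
convergence. It rests on a pathwise comparison whose error is bounded
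independently of the safety-stock coefficient. When the lost-sales penalty
exceeds the positive production cost, which is exactly when the Brownian problem
has a solution, the proof also bounds the relative optimality gap for every $N$
by an explicit multiple of $\sqrt{\log(2N)/N}$. The growth rates of the expected
lost sales for all safety-stock exponents in $[0,1]$ take a few more lines.
\end{abstract}

\section{Introduction}

A planner must commit to the deliveries for $N$ periods before seeing any demand.
Unsold units are carried forward, and demand that finds no stock is lost. Each
unit produced costs $c>0$, and each lost sale costs $p>0$. The question is how
much to supply beyond the mean demand.

Specifically, let the demands be independent and normal with variance
$\sigma^2$. Let the cumulative supply through period $n$ be the cumulative mean
demand plus a safety stock $\kappa\sigma n^\alpha$, where $\alpha\in[0,1]$ and
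$\kappa\in\mathbb R$. The total lost sales $L_N$ are then the maximum of a random
walk with a power drift. Lu, Squillante and Yao~\cite{LSY} introduced this model,
found the order of $\ex[L_N]$ for each $(\alpha,\kappa)$, and singled out
$\alpha=\frac12$. For this exponent they state two theorems
\cite[Theorems 7 and 9]{LSY}. The first is that $\ex[L_N]/(\sigma\sqrt N)$
converges to
\begin{equation}\label{rho}
\rho(\kappa):=\ex\Big[\max_{0\le t\le1}\{B_t-\kappa\sqrt t\}\Big],
\end{equation}
where $B$ is a standard Brownian motion. The second, which we call the main
theorem, is that a minimizer of $c\kappa+p\rho(\kappa)$ is an asymptotically
optimal choice of $\kappa$.

We obtain both theorems from one inequality: for $\alpha=\frac12$, all $N\ge1$
and all real $\kappa$,
\begin{equation}\label{key}
0\;\le\;\sigma\sqrt N\rho(\kappa)-\ex[L_N]\;\le\;\sigma\sqrt{2\log(2N)} .
\end{equation}
The two terms being compared are the expected maxima of the same process, over
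$[0,N]$ and over the integers in $[0,N]$. To pass from real times to integer
times, round down if $\kappa\ge0$ and up if $\kappa<0$. The drift term can only
gain from this, so the whole loss is a Brownian fluctuation within one period.
Since the bound is free of $\kappa$, we can minimize over $\kappa$ on both sides,
and the main theorem follows.

\subsection{Related Work}

The only earlier argument we know for these theorems is that of~\cite{LSY}. It
applies the functional central limit theorem and the continuous mapping theorem,
which give convergence in law for a fixed $\kappa$. To finish along that route
one needs uniform integrability, convergence that is locally uniform in $\kappa$,
and a bound on the optimizers of the $N$-period problems. These steps are not
supplied in~\cite{LSY}. Inequality \eqref{key} removes the need for all three,
and for the two limit theorems as well. The proof uses normality of the demand,
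which is also a hypothesis of the theorems in~\cite{LSY}.

We keep three elementary observations from~\cite{LSY} and prove them again below:
the formula for $L_N$ as a maximum, the newsvendor lower bound on the cost, and
the pathwise bounds on $L_N$ in Section~\ref{sec:other}. Spitzer's identity and
the approximation of sums by integrals, used there for the growth rates, are not
needed.

Viewing a Gaussian walk as a sampled Brownian motion is classical. Asmussen,
Glynn and Pitman~\cite{AGP} find the exact order and limit law of the sampling
error of the extremum under a constant drift; see also Dieker and
Lagos~\cite{DL}. The closest estimate to \eqref{key} is due to Borovkov
{\it et al.}~\cite[Theorem 2 and Remark 3]{BMNZ}, who treat centered Gaussian
processes. Their Remark~3 bounds the error by a maximum over grid intervals and
then uses Jensen's inequality, as we do. That use of Jensen's inequality is a
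standard device \cite[Section 2.5]{BLM}. Turning an approximation of a cost
function into an optimality gap is also familiar from capacity planning for
queues; see Randhawa~\cite{R}. What we add is the observation that rounding in
the direction favored by the drift makes the estimate uniform over all
square-root plans, and that this settles the optimization problem.

\subsection{Paper Organization}

Section~\ref{sec:prelim} sets up the model and lists the textbook facts we use.
Section~\ref{sec:est} proves \eqref{key} and derives the growth rates.
Section~\ref{sec:opt} proves the main theorem and then treats other exponents and
holding costs. Section~\ref{sec:concl} concludes. After the preliminaries, the
proof of the main theorem consists of the proofs of Theorems~\ref{thm:key}
and~\ref{thm:main} alone.

\section{Model and Preliminaries}\label{sec:prelim}

\subsection{Performance Measures}

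The demand in period $n$ is $D_n=\mu_n+\sigma Z_n$, where $\sigma>0$ and the
$Z_n$ are independent standard normal variables. The deliveries $x_n$ are
determined by
\[
x_1+\dots+x_n=\mu_1+\dots+\mu_n+\kappa\sigma n^\alpha .
\]
As in~\cite{LSY}, every real $\kappa$ is allowed. We put $0^\alpha:=0$ for all
$\alpha\in[0,1]$, and write $x^+:=\max\{x,0\}$ and $x^-:=(-x)^+$. Starting from
$H_0=L_0=0$, the inventory $H_n$ and the cumulative lost sales $L_n$ evolve by
\[
H_n=(H_{n-1}+x_n-D_n)^+,\qquad L_n=L_{n-1}+(H_{n-1}+x_n-D_n)^- .
\]

\begin{pro}\label{pro:max}
Let $S_n:=\sum_{i=1}^n(D_i-x_i)$, with $S_0:=0$. Then $H_n=L_n-S_n$ and
$L_n=\max_{0\le j\le n}S_j$.
\end{pro}

\begin{proof}
By the two recursions, $L_n-H_n$ has increments $D_n-x_n$, so it equals $S_n$.
The second recursion then reads $L_n=L_{n-1}+(L_{n-1}-S_n)^-=\max\{L_{n-1},S_n\}$.
\end{proof}

Expected values depend only on the joint law of the $Z_n$, so we may take
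$Z_n=B_n-B_{n-1}$. Thus
\begin{equation}\label{embed}
S_n=\sigma(B_n-\kappa n^\alpha),\qquad
L_N=\sigma\max_{n=0,\dots,N}\{B_n-\kappa n^\alpha\}.
\end{equation}

\subsection{Facts about Brownian Motion and the Normal Law}

Let $Z$ be standard normal, with density $\phi$ and tail
$\bar\Phi(y):=\pr[Z>y]$. We use three properties of Brownian motion
\cite[Chapter 2]{KS}.
\begin{enumerate}
\item[(B1)] The process $(B_{Nt}/\sqrt N)_{t\ge0}$ is a standard Brownian motion.
\item[(B2)] For $n\ge1$, both $(B_{n-1+s}-B_{n-1})_{0\le s\le1}$ and
$(B_{n-s}-B_n)_{0\le s\le1}$ are standard Brownian motions.
\item[(B3)] The maximum $\max_{0\le s\le1}B_s$ has the law of $|Z|$.
\end{enumerate}
The normal loss function $G(x):=\ex[(Z-x)^+]$ satisfies, for all real $x$ and $y$,
\begin{equation}\label{G}
G(x)\ge\ex[(Z-x)\mathbf 1_{\{Z>y\}}]=\phi(y)-x\bar\Phi(y),
\end{equation}
with equality at $y=x$. By (B3), $\rho(0)=\sqrt{2/\pi}$. Since $0\le\sqrt t\le1$
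in \eqref{rho}, the function $\rho$ is finite and $1$-Lipschitz. Keeping only
$t=0$ and $t=1$ in \eqref{rho} gives
\begin{equation}\label{rholb}
\rho(\kappa)\ge G(\kappa)>\kappa^- ,
\end{equation}
where the second inequality is Jensen's, and is strict because $Z-\kappa$ takes
both signs.

\section{Estimating the Expected Lost Sales}\label{sec:est}

\subsection{Case of $\alpha=\frac12$}

Write $\delta_N:=\sqrt{2\log(2N)}$.

\begin{thm}\label{thm:key}
Let $\alpha=\frac12$. For all $N\ge1$ and $\kappa\in\mathbb R$,
\[
0\le\sigma\sqrt N\rho(\kappa)-\ex[L_N]\le\sigma\delta_N .
\]
In particular, $\ex[L_N]/(\sigma\sqrt N)\to\rho(\kappa)$ uniformly in
$\kappa\in\mathbb R$.
\end{thm}

\begin{proof}
Let $M:=\max_{t\in[0,N]}\{B_t-\kappa\sqrt t\}$. Then
$\ex[M]=\sqrt N\rho(\kappa)$ by (B1), and $M\ge L_N/\sigma$ by \eqref{embed}.
This gives the first inequality.

For $n=1,\dots,N$, put $k_n:=n-1$ if $\kappa\ge0$ and $k_n:=n$ if $\kappa<0$. Let
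$R_n:=\max_{t\in[n-1,n]}B_t-B_{k_n}$. For $t\in[n-1,n]$ we have
$\kappa\sqrt t\ge\kappa\sqrt{k_n}$, and so
\[
B_t-\kappa\sqrt t\;\le\;B_{k_n}-\kappa\sqrt{k_n}+R_n\;\le\;L_N/\sigma+R_n .
\]
Hence $M\le L_N/\sigma+\max_nR_n$. By (B2) and (B3), each $R_n$ has the law of
$|Z|$. Jensen's inequality and $e^{|x|}\le e^x+e^{-x}$ now give
\[
\exp\big(\delta_N\,\ex[\max_nR_n]\big)\le\sum_{n=1}^N\ex[e^{\delta_NR_n}]
\le2Ne^{\delta_N^2/2}=e^{\delta_N^2}.
\]
Therefore $\ex[\max_nR_n]\le\delta_N$, which gives the second inequality.
\end{proof}

Dropping $n=0$ from the maximum in \eqref{embed} changes it by at most
$|Z_1-\kappa|$. The limit is therefore the same whether the maximum starts at
$n=0$ or at $n=1$.

\subsection{Case of $\alpha\ne\frac12$}\label{sec:other}

Fix $\alpha$ and $\kappa$. Let $L_N^0$ be the lost sales under the plan with no
safety stock. By Theorem~\ref{thm:key} at $\kappa=0$, and by \eqref{embed},
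\[
\ex[L_N^0]\sim\sigma\sqrt{2N/\pi},\qquad |L_N-L_N^0|\le\sigma|\kappa|N^\alpha .
\]
If $\alpha<\frac12$, it follows that $\ex[L_N]\sim\ex[L_N^0]$. If
$\alpha>\frac12$ and $\kappa<0$, it follows that
\[
\sigma|\kappa|N^\alpha=\ex[S_N]\le\ex[L_N]\le\sigma|\kappa|N^\alpha+O(\sqrt N).
\]
Finally, let $\alpha>\frac12$ and $\kappa>0$. The sequence $L_N$ is nondecreasing
and $S_1^+\le L_N\le\sum_{n\le N}S_n^+$. Also
$\ex[S_n^+]=\sigma\sqrt n\,G(\kappa n^{\alpha-1/2})$, and $G\le\phi$ on
$[0,\infty)$ by the equality case of \eqref{G}. Hence
\[
0<\sigma G(\kappa)\le\ex[L_N]\le
\sigma\sum_{n=1}^\infty\sqrt n\,\phi(\kappa n^{\alpha-1/2})<\infty .
\]
Together with Theorem~\ref{thm:key} and \eqref{rholb}, this proves the growth
orders of \cite[Propositions 2--5]{LSY}, with the exact leading coefficient in
every unbounded case.

\begin{pro}\label{pro:growth}
Fix $\alpha\in[0,1]$ and $\kappa\in\mathbb R$, and let $N\to\infty$.
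\begin{enumerate}
\item[(i)] If $\alpha<\frac12$ or $\kappa=0$, then
$\ex[L_N]\sim\sigma\sqrt{2N/\pi}$.
\item[(ii)] If $\alpha=\frac12$, then $\ex[L_N]\sim\sigma\rho(\kappa)\sqrt N$,
and $\rho(\kappa)>0$.
\item[(iii)] If $\alpha>\frac12$ and $\kappa<0$, then
$\ex[L_N]\sim\sigma|\kappa|N^\alpha$.
\item[(iv)] If $\alpha>\frac12$ and $\kappa>0$, then $\ex[L_N]$ increases to a
finite positive limit.
\end{enumerate}
\end{pro}

For $\alpha=1$ and $\kappa>0$, the explicit bound $\ex[L_N]\le\sigma/(2\kappa)$
given in~\cite{LSY} follows from Kingman's martingale argument~\cite{K}. The
process $e^{2\kappa S_n/\sigma}$ is a positive martingale with mean one. Doob's
maximal inequality thus gives $\pr[L_N\ge\sigma x]\le e^{-2\kappa x}$, and we
integrate over $x>0$.

\section{Cost Minimization and Asymptotic Optimality}\label{sec:opt}

Let $c,p>0$. After removing the constant $c(\mu_1+\dots+\mu_N)$, the expected cost
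of the plan $(\alpha,\kappa)$ is
\begin{equation}\label{cost}
c\sigma\kappa N^\alpha+p\,\ex[L_N].
\end{equation}
For $\alpha=\frac12$, denote this cost by $J_N(\kappa)$, and put
$J_N^*:=\inf_{\kappa\in\mathbb R}J_N(\kappa)$.

\subsection{The Brownian Solution}

Replacing $\ex[L_N]$ by $\sigma\sqrt N\rho(\kappa)$ leads to the Brownian problem
\begin{equation}\label{brown}
\min_{\kappa\in\mathbb R}\ \sigma\sqrt N f(\kappa),\qquad
f(\kappa):=c\kappa+p\rho(\kappa),
\end{equation}
whose solutions do not depend on $N$.\footnote{We correct two misprints in
\cite[Section 4.1.1]{LSY}. The definition of $\rho$ there lacks the expectation.
The Brownian objective lacks the factor $\sqrt N$ in its second term, and without
that factor it would be unbounded below once $c\sqrt N>p$.}

\begin{defn}[\cite{LSY}]
A coefficient $\kappa$ is \emph{asymptotically optimal} when
$\limsup_{N\to\infty}J_N(\kappa)/J_N^*\le1$.
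\end{defn}

\begin{thm}\label{thm:main}
Let $p>c>0$, and define $y$ by $\bar\Phi(y)=c/p$. Then \eqref{brown} has a
solution. Every solution $\kappa^*$ satisfies, for all $N\ge1$,
\[
0\le J_N(\kappa^*)-J_N^*\le p\sigma\sqrt{2\log(2N)},\qquad
1\le\frac{J_N(\kappa^*)}{J_N^*}\le1+\frac1{\phi(y)}\sqrt{\frac{2\log(2N)}N}.
\]
In particular, $\kappa^*$ is asymptotically optimal.
\end{thm}

\begin{proof}
The function $f$ is continuous, and $f(\kappa)\ge c\kappa+p\kappa^-\to\infty$ as
$|\kappa|\to\infty$ by \eqref{rholb}. So a minimizer $\kappa^*$ exists. For every
$\kappa$, Theorem~\ref{thm:key} gives
\[
J_N(\kappa^*)\le\sigma\sqrt Nf(\kappa^*)\le\sigma\sqrt Nf(\kappa)
\le J_N(\kappa)+p\sigma\delta_N .
\]
Taking the infimum over $\kappa$ proves the first bound. Next, $L_N\ge S_N^+$ and
\eqref{G} give, for every $\kappa$,
\begin{equation}\label{news}
J_N(\kappa)\ge\sigma\sqrt N\,[c\kappa+pG(\kappa)]\ge p\sigma\phi(y)\sqrt N .
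\end{equation}
Thus $J_N^*\ge p\sigma\phi(y)\sqrt N>0$, and dividing the first bound by $J_N^*$
proves the second.
\end{proof}

The condition $p>c$ loses nothing, because otherwise \eqref{brown} has no
solution. To see this, write
\begin{equation}\label{r}
f(\kappa)=(c-p)\kappa+p\,r(\kappa),\qquad
r(\kappa):=\kappa+\rho(\kappa)
=\ex\Big[\max_{0\le t\le1}\{B_t+\kappa(1-\sqrt t)\}\Big].
\end{equation}
We have $r>0$ by \eqref{rholb}. As $\kappa\downarrow-\infty$, the last maximum
decreases to $B_1$ by continuity of the path, so $r(\kappa)\to0$ by monotone
convergence. Hence $f$ is unbounded below if $p<c$, and does not attain its
infimum $0$ if $p=c$.

\subsection{Comparison with Other Exponents}

Let $p>c>0$, fix any pair $(\alpha,\kappa)$, and divide the cost \eqref{cost} by
$\sigma\sqrt N$. By Proposition~\ref{pro:growth}, the quotient tends to $f(0)$ in
case~(i), to $f(\kappa)$ in case~(ii), and to $+\infty$ in cases (iii) and~(iv).
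Each limit is at least $f(\kappa^*)$. So $(\frac12,\kappa^*)$ has the smallest
limiting normalized cost among all pairs that do not depend on $N$.

\subsection{Including Holding Costs}

Let $p>c>0$, $h\ge0$ and $\alpha=\frac12$. Two holding charges appear
in~\cite{LSY}. By Proposition~\ref{pro:max},
$\ex[H_n]=\ex[L_n]+\sigma\kappa\sqrt n$. Adding the terminal charge $h\,\ex[H_N]$
therefore replaces $(c,p)$ by $(c+h,p+h)$, and Theorem~\ref{thm:main} applies as
it stands.

For the time-averaged charge, let
$K_N(\kappa):=J_N(\kappa)+\frac hN\sum_{n=1}^N\ex[H_n]$. With $r>0$ as in
\eqref{r}, Theorem~\ref{thm:key} and an integral comparison give, for
$1\le n\le N$,
\[
0\le\sigma\sqrt n\,r(\kappa)-\ex[H_n]\le\sigma\delta_N,\qquad
0\le\frac1N\sum_{j=1}^N\sqrt j-\frac23\sqrt N\le\frac1{\sqrt N}.
\]
The function $f_h:=f+\frac23hr$ is $f$ with $(c,p)$ replaced by
$(c+\frac23h,\,p+\frac23h)$, so it has a minimizer $\kappa_h$. For every $\kappa$,
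\[
K_N(\kappa_h)-\frac{h\sigma r(\kappa_h)}{\sqrt N}
\le\sigma\sqrt Nf_h(\kappa_h)\le\sigma\sqrt Nf_h(\kappa)
\le K_N(\kappa)+(p+h)\sigma\delta_N .
\]
Since $K_N\ge J_N\ge p\sigma\phi(y)\sqrt N$ by \eqref{news}, we conclude that
$K_N(\kappa_h)/\inf_\kappa K_N(\kappa)\to1$.

\section{Conclusions}\label{sec:concl}

With independent normal demands of equal variance, the Brownian objective
overestimates the cost of every square-root plan by at most
$p\sigma\sqrt{2\log(2N)}$. This one estimate yields both theorems of~\cite{LSY},
together with a guarantee for each finite horizon when $p>c>0$. We do not claim
that the error bounds are sharp. At $\kappa=0$, for example, the difference in
\eqref{key} is known to stay bounded~\cite{AGP}.

\end{document}
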